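# How Many Cells Does a Viability Kernel Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grid-based viability algorithms certify whole cells of states, and pay for this with a loss of robustness proportional to the cell size. We determine how far this can be improved by any choice of cells. Consider switched systems on the unit cube of $\mathbb R^n$, $n\ge2$, with Euclidean Lipschitz constant $L\in[1,2]$. One family of cells, chosen before the dynamics and the constraints, must certify every state that is viable with a small clearance $\varepsilon$ under disturbances of size $\delta\le\varepsilon$. The least number of cells has order $\delta^{-n}(L-1+\delta/\varepsilon)^{(n-1)/2}$. If the cells have total volume $\omega$, order $\delta^{-n}/\omega$ are needed, and this trade-off is sharp. Square grids are therefore optimal among partitions, up to a constant factor. For $L=1$ and fixed clearance, however, overlapping cells lower the exponent from $n$ to $(n+1)/2$, and a local convex hull test achieves this. For the racing planner of Liniger and Lygeros it replaces $\delta^{-3}$ cells by $\delta^{-2}$. For almost every car with $m\ge2$ motion primitives, in a large enough arena with time-varying pose constraints, even cells designed for that car cannot lower these exponents below $3m/(m+1)$ for partitions and $2m/(m+1)$ in general.

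## I. Introduction

Viability kernels are commonly computed on a grid and stored as a lookup table [2], [3]. Liniger and Lygeros [1] use such a table to prune the motion primitives of an autonomous race car. Since the measured state is rarely a grid point, they ask that the whole cell of every retained grid point be viable. They treat the discretization error as a disturbance proportional to the grid spacing. Keeping this disturbance below $\delta$ takes order $\delta^{-n}$ cells, and the cost is felt in practice: their coarse grid loses the entire kernel for one obstacle layout, and their fine grid needs too much memory for the experiments.

The same proportionality appears in symbolic control. Liu [5] shows that fine grids solve every control problem that is solvable with a positive disturbance margin, and leaves complexity aside. Feedback refinement relations allow overlapping cells [4], and the aspect ratio of box cells has been optimized [6]. For reachable sets, the cost has been reduced by tracking only the boundary [7], or by solving optimal control problems over the whole horizon [8]. Delimpaltadakis and Gleizer [9] give lower bounds on the size of abstractions of autonomous systems. Their bounds concern average distortion over a finite horizon and are the same for covers and partitions. To our knowledge, the number of cells needed to certify a viability kernel has not been determined.

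This paper makes three contributions. First, we show that large overlapping cells beat the square grid by a polynomial factor when $L$ is close to one and $\delta\ll\varepsilon$. The resulting algorithm evaluates the dynamics once per grid point and input. For nonexpansive systems with fixed clearance and $r^{-n}$ grid points, the disturbance it pays for is $O(r^{2n/(n+1)})$ instead of $O(r)$. The underlying effect, that curved elements have second-order errors, is known from max-plus finite elements [10]. Lower bounds are known there for approximating a single function [11].

The second and main contribution is a matching lower bound for cells of arbitrary shape that are chosen before the problem. It holds however the kernel is computed, and it gives the exact order of the trade-off between the number of cells and their overlap. The proof counts chains of cells along a random trajectory and then estimates the caps of each cell. The exponent $(n+1)/2$ is that of cap coverings in convex geometry [12]. The pairing of a cap with its polar is used for polytope approximation in [13].

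Third, we treat the path planning model of [1], which consists of isometries in suitable coordinates. Our algorithm needs $O(\delta^{-2})$ cells per mode at fixed clearance. For generic primitives, a large arena and time-varying pose constraints, we prove lower bounds that hold even when the cells are designed for the car. With three or more primitives, no partition then matches the overlapping cells.

Section II defines the problem and states the main result. Sections III and IV prove the upper and lower bounds. Section V treats the car, and Section VI concludes. Appendices A and B contain two technical proofs.

## II. Viability kernels on arbitrary cells

### A. Robust kernel and cell kernel

We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball, $B(x,t)=x+tB$, and $\Omega=[0,1]^n$. The notation $\lesssim$ hides factors that depend only on $n$.

A *problem* consists of a finite set of modes, a set $U(q)$ of admissible successors of each mode $q$, closed constraint sets $K_q\subset\Omega$, and $L$-Lipschitz maps $f_u:\mathbb R^n\to\mathbb R^n$. The dynamics are
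$$x_{k+1}=f_{u_k}(x_k),\qquad q_{k+1}=u_k\in U(q_k).$$
This is the form of the planner in [1], where the input selects the next constant velocity segment. Constraints are imposed at the switching instants.

**Definition 1.** A family $D=(D_q)$ with $D_q\subset K_q$ is a **viability domain** if every $x\in D_q$ has an input $u\in U(q)$ with $f_u(x)\in D_u$. It is **$(\varepsilon,\delta)$-robust** if $D_q+\varepsilon B\subset K_q$ and $u$ can be chosen with $B(f_u(x),\delta)\subset D_u$. The **robust kernel** is the union of all $(\varepsilon,\delta)$-robust viability domains.

The input is chosen before the disturbance, so this is a leadership kernel. We use this order because the discretization error $f_u(x)-f_u(z)$ depends on $u$. The corresponding discriminating kernel is larger, so all our lower bounds also hold with that benchmark.

**Definition 2.** A **cell family** $\mathcal C$ is a finite family of nonempty Borel subsets of $\Omega$. Its **size** is $N=|\mathcal C|$ and its **overlap** is $\omega=\sum_{C\in\mathcal C}\operatorname{vol}C$. The **cell kernel** of a problem is the largest viability domain whose components are unions of cells. The family is **complete** if the cell kernel contains the robust kernel for every problem.

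The cell kernel is the best possible output of any method that gives the guarantee sought in [1]. The input may vary within a cell, and cells need not be convex or connected. The overlap is the mean number of cells containing a point of $\Omega$. Partitions, and closed square grids, have $\omega\le1$.

### B. The optimal number of cells

**Assumption 1.** We have $n\ge2$, $1\le L\le2$ and $0<\delta\le\varepsilon\le 1/(8n+44)$. We put $\kappa=L-1+\delta/\varepsilon$.

**Proposition 1.** *Under Assumption 1 the following hold.*

1) *Every complete cell family satisfies*
$$N\gtrsim\delta^{-n}\kappa^{(n-1)/2}\qquad\text{and}\qquad N\omega\gtrsim\delta^{-n}.$$

2) *For every $\lambda\in[\kappa,2]$ there is a complete cell family with*
$$N\lesssim\delta^{-n}\lambda^{(n-1)/2}\qquad\text{and}\qquad\omega\lesssim\lambda^{-(n-1)/2}.$$

Thus, for every $\omega$ above a constant depending on $n$, the least size with overlap at most $\omega$ has order
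$$\delta^{-n}\max\{1/\omega,\ \kappa^{(n-1)/2}\}.$$
The gain is relevant to sampled systems. With sampling time $T$, $L=1+O(T)$ and $\delta=\varepsilon T$, the optimal size has order $\varepsilon^{-n}T^{-(n+1)/2}$, whereas partitions need order $(\varepsilon T)^{-n}$.

## III. Inner approximation with overlapping cells

Let $D$ denote the robust kernel. If $\lambda>1/8$, take a square grid with cells of diameter $\delta/4$. Any point of a cell meeting $D_q$ is within $\delta/4$ of some $d\in D_q$, so the input of $d$ maps it into $D_u$. These cells form a viability domain, which proves statement 2) in this case.

For the rest of this section let $\kappa\le\lambda\le1/8$, and put
$$\rho=\frac{\delta}{8\lambda},\qquad h=\frac{\sqrt{\rho\delta}}4 .$$
Then
$$\delta\le\rho\le\varepsilon/8,\qquad (L-1)\rho\le\delta/8,\qquad h\ge\delta/4. \tag{1}$$

### A. The grid

Let $X_i$ be the rectangular lattice with spacing $\delta/16$ in coordinate $i$ and spacing $s=h/(2n)$ in the other coordinates. Let $X=\bigcup_iX_i$. This layout resembles the dexel models of solid modeling [14]. The number of grid points satisfies
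$$|X\cap\Omega|\lesssim\delta^{-1}(\rho\delta)^{-(n-1)/2}\lesssim\delta^{-n}\lambda^{(n-1)/2}. \tag{2}$$

**Proposition 2.** *If $|a-d|\le\rho-\delta/8$, then $a\in\operatorname{conv}\big(X\cap B(d,\rho)\cap B(a,h)\big)$.*

*Proof.* Write $a=d+t\nu$ with $t\ge0$ and $|\nu|=1$. Choose $i$ with $|\nu_i|\ge1/\sqrt n$. Consider the $2^{n-1}$ lines of $X_i$ that are parallel to the $i$-th axis and surround $a$. They meet the hyperplane through $a$ orthogonal to $\nu$ in points whose convex hull contains $a$. Each of these points is within $s\sqrt{n-1}/|\nu_i|\le h/2$ of $a$, and lies between two consecutive grid points of its line.

Hence $a$ is in the convex hull of grid points $z$ with $|z-a|\le h$ and $|\nu\cdot(z-a)|\le\delta/16$. These satisfy
$$|z-d|^2\le t(t+\delta/8)+h^2\le(\rho-\delta/8)\rho+\rho\delta/16\le\rho^2.\qquad\blacksquare$$

### B. Spherical shells

*Proof of Proposition 1, statement 2).* The cells are those shells
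$$S(z)=\{x:\rho-\delta/8\le|x-z|\le\rho\},\qquad z\in X,$$
that lie in $\Omega$. Each has volume $\lesssim\delta\rho^{n-1}$, so (2) gives both estimates.

Let $E_q$ be the union of the shells with centers in $X\cap(D_q+\rho B)$. We claim that
$$D_q+(2\rho-\delta/4)B\subset E_q\subset D_q+2\rho B\subset K_q. \tag{3}$$
Only the first inclusion needs proof. Let $x=d+t\nu$ with $d\in D_q$, $|\nu|=1$ and $0\le t\le2\rho-\delta/4$. Apply Proposition 2 to the ball $B(x,\rho)$ and the point $x-(\rho-\delta/8)\nu$. It gives $z\in X\cap B(x,\rho)$ with $\nu\cdot(x-z)\ge\rho-\delta/8$. Then $x\in S(z)$, and
$$|z-d|^2\le t^2-2t(\rho-\delta/8)+\rho^2\le\rho^2,$$
which proves (3).

Now let $x\in E_q$. Take $d\in D_q$ within $2\rho$ of $x$, and let $u$ be the input of $d$. By (1) and (3),
$$f_u(x)\in B(f_u(d),2L\rho)\subset D_u+(2L\rho-\delta)B\subset E_u .$$
So $E$ is a viability domain containing $D$. $\blacksquare$

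### C. Modified viability kernel algorithm

For computation it is simpler to use the balls $B(z,\rho)$, $z\in X$, as cells. Start from $Z_q^0=\{z\in X:B(z,\rho)\subset K_q\}$. Keep $z\in Z^j_q$ in $Z^{j+1}_q$ if, for some $u\in U(q)$,
$$B(y,\delta/4)\subset\operatorname{conv}\big(Z^j_u\cap B(y,2h)\big),\qquad y=f_u(z). \tag{4}$$
This is a local, controlled form of convex hull peeling on a grid [15]. The finite sets $Z^j_q$ decrease, so they stabilize at some $Z_q$.

**Proposition 3.** *The sets $Z_q+\rho B$ form a viability domain that contains the robust kernel. For each $z\in Z_q$, one input is valid on all of $B(z,\rho)$.*

*Proof.* Let $z\in Z_q$ pass (4) with input $u$. Every point of $f_u(B(z,\rho))$ has the form $x=y+t\theta$ with $|\theta|=1$ and $0\le t\le\rho+\delta/8$. By (4), some $z'\in Z_u\cap B(y,2h)$ has $\theta\cdot(z'-y)\ge\delta/4$. Hence
$$|x-z'|^2\le t^2-t\delta/2+\rho\delta/4 .$$
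The right side is convex in $t$ and at most $\rho^2$ at both ends of the range. Thus $x\in Z_u+\rho B$.

Next put $Z_q^*=X\cap(D_q+\rho B)\subset Z_q^0$. Let $z\in Z^*_q$, take $d\in D_q$ within $\rho$ of $z$, and let $u$ be the input of $d$. Then $y=f_u(z)$ is within $L\rho-\delta\le\rho-7\delta/8$ of some $d'\in D_u$. By Proposition 2, every $a\in B(y,\delta/4)$ lies in the convex hull of $Z_u^*\cap B(a,h)$, and $B(a,h)\subset B(y,2h)$.

So $Z^*$ passes (4) against itself, and by induction $Z^*_q\subset Z_q$. Finally, Proposition 2 with $a=d$ gives $D_q\subset Z_q^*+\rho B$. $\blacksquare$

The ball $B(y,2h)$ meets a number of grid lines bounded in terms of $n$. On each line, only the two extreme surviving points inside the ball matter. A test (4) therefore costs a bounded number of searches in ordered sets and one convex hull of bounded size.

## IV. Lower bound for arbitrary cells

### A. Caps

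Let $\Theta=\{\theta:1/2\le|\theta|\le1\}$. The *depth* of $x\in C$ in direction $\theta$ is
$$\operatorname{dep}_C(x,\theta)=\sup_{x'\in C}\theta\cdot(x'-x)\ge0 .$$
It measures how far a certified set is pushed in direction $\theta$ when $C$ is used to cover $x$. The next estimate says that a cell cannot have small depth at many points in many directions.

**Proposition 4.** *Let $C\subset\mathbb R^n$ be a Borel set of diameter at most $\Delta$, and let $t>0$. The set $\Gamma_t(C)=\{(x,\theta)\in C\times\Theta:\operatorname{dep}_C(x,\theta)\le t\}$ satisfies*
$$\operatorname{vol}\Gamma_t(C)\lesssim t^{n/2}\min\{\operatorname{vol}C,\ t\Delta^{n-1}\}^{1/2}.$$

*Proof.* See Appendix A. $\blacksquare$

### B. A family of problems

In this section put $\rho=\delta/\kappa$, $J=\lceil1/\kappa\rceil$ and $A=2n+11$. Then $\rho\le\varepsilon$, $\rho\le J\delta\le3\rho$ and $A\varepsilon\le1/4$. If $L-1\le\delta/\varepsilon$, put $I=0$. Otherwise let $I\ge0$ be the least integer with $L^I\rho\ge\varepsilon$. In both cases
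$$\varepsilon/2\le L^I\rho\le2\varepsilon .$$

Let $a_0$ be the center of $\Omega$, and let $a_1,\dots,a_J\in[1/4,3/4]^n$ be arbitrary. We define a problem whose modes $0,1,2,\dots$ form a path ending in a self-loop. All constraint sets equal $\Omega$. The maps along the path are, in order:

1. the $J$ translations $f_k(x)=x+a_k-a_{k-1}$;
2. $I$ copies of $x\mapsto a_J+L(x-a_J)$;
3. $2n$ translations that carry $a_J$ successively to the points $a_0\pm(1/2-A\varepsilon)e_i$, where $e_i$ are the coordinate vectors;
4. the constant map with value $a_0$, which is repeated forever.

The state $a_0$ in mode $0$ belongs to the robust kernel. To see this, surround its trajectory by the balls that contain all disturbed trajectories. Their radius is at most $3\rho$ after stage 1. If $I>0$, then $\delta/(L-1)\le2\rho$, so after stage 2 the radius is at most
$$L^I\big(3\rho+\delta/(L-1)\big)\le10\varepsilon .$$
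The bound $10\varepsilon$ also holds if $I=0$. During stage 3 the radius is at most $(10+2n)\varepsilon$, and in the last mode it is $\delta$. All centers are at least $A\varepsilon$ from the boundary of $\Omega$, so the clearance is at least $\varepsilon$.

Conversely, let $E$ be any viability domain and let $x\in E_k$ with $k\le J$. During stage 3, the trajectory of $x$ has offset $L^I(x-a_k)$ from that of $a_k$. It stays in $\Omega$, so every coordinate of this offset has modulus at most $A\varepsilon$. Therefore
$$E_k\subset B(a_k,\,2\sqrt nA\rho),\qquad 0\le k\le J. \tag{5}$$

### C. Counting chains of cells

The cells that cover a state may be selected with knowledge of the entire future trajectory. We account for this by summing over all selections.

*Proof of Proposition 1, statement 1).* Let $\mathcal C$ be complete, and let $\mathcal C'$ consist of its cells of diameter at most $4\sqrt nA\rho$. Fix $\theta\in\Theta$. In each cell choose a point $p_C$ with $\operatorname{dep}_C(p_C,\theta)\le\delta$. For a sequence $C_1,\dots,C_J\in\mathcal C'$ put
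$$y_k=p_{C_{k-1}}+a_k-a_{k-1},\qquad p_{C_0}:=a_0 .$$
Define
$$\mathcal W=\sum_{C_1,\dots,C_J}\ \prod_{k=1}^J\mathbf 1[y_k\in C_k]\,\exp\big(-\operatorname{dep}_{C_k}(y_k,\theta)/\delta\big).$$

We first bound $\mathcal W$ from below, for every choice of the $a_k$. By completeness, the cell kernel $E$ has $a_0\in E_0$. The inputs are forced, so we can successively choose cells with $y_k\in C_k\subset E_k$. They belong to $\mathcal C'$ by (5). Since $y_k-a_k=p_{C_{k-1}}-a_{k-1}$, we have
$$\theta\cdot(p_{C_k}-a_k)\ge\theta\cdot(p_{C_{k-1}}-a_{k-1})+\operatorname{dep}_{C_k}(y_k,\theta)-\delta .$$
Summing over $k$ and using (5) gives
$$\sum_k\operatorname{dep}_{C_k}(y_k,\theta)\le2\sqrt nA\rho+J\delta\le A'J\delta,\qquad A'=2\sqrt nA+1 .$$
Hence $\mathcal W\ge e^{-A'J}$.

Now draw $a_1,\dots,a_J$ independently and uniformly from $[1/4,3/4]^n$. For a fixed sequence of cells, the $k$-th factor depends only on $a_1,\dots,a_k$. Given $a_1,\dots,a_{k-1}$, the point $y_k$ has density at most $2^n$. Integrating in the order $a_J,\dots,a_1$ yields
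$$\mathbb E\,\mathcal W\le\big(2^n\Phi(\theta)\big)^J,\qquad\Phi(\theta)=\sum_{C\in\mathcal C'}\int_Ce^{-\operatorname{dep}_C(x,\theta)/\delta}\,dx .$$
Thus $\Phi(\theta)\ge2^{-n}e^{-A'}$ for every $\theta\in\Theta$. Integrating over $\Theta$ and applying Proposition 4,
$$1\lesssim\sum_{C\in\mathcal C'}\int_0^\infty e^{-t}\operatorname{vol}\Gamma_{t\delta}(C)\,dt\lesssim\delta^{n/2}\sum_{C\in\mathcal C'}\min\{\operatorname{vol}C,\ \delta\rho^{n-1}\}^{1/2}.$$
The second term of the minimum gives
$$N\gtrsim\delta^{-(n+1)/2}\rho^{-(n-1)/2}=\delta^{-n}\kappa^{(n-1)/2}.$$
The first term and the Cauchy–Schwarz inequality give $N\omega\gtrsim\delta^{-n}$. $\blacksquare$

## V. Cells for the path planning model

### A. The car as a system of isometries

In [1] a car with position $p\in\mathbb C$ and heading $\varphi$ holds one of finitely many constant velocities for a fixed time. Primitive $u\in\{1,\dots,m\}$ therefore acts by
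$$(p,\varphi)\mapsto(p+e^{i\varphi}v_u,\ \varphi+\alpha_u)$$
for some $v_u\in\mathbb C$ and some turning angle $\alpha_u$. In the coordinate $b=e^{-i\varphi}p$ this becomes
$$f_u(b,\varphi)=\big(e^{-i\alpha_u}(b+v_u),\ \varphi+\alpha_u\big).$$
These maps are isometries of the flat space $\mathbb C\times\mathbb R/2\pi\mathbb Z$, in which we now measure $\varepsilon$ and $\delta$. If $\alpha_u\notin2\pi\mathbb Z$, the first component is a rotation about a point $c_u$. The point $-c_u$ is the center of the turning circle in the frame of the car.

We replace $\Omega$ by the *arena* $\{|b|\le R\}$, $R\ge1$. On it the flat metric is equivalent to the usual one, with constants depending on $R$.

**Corollary 1.** *Let $8\delta\le\varepsilon\le1$. For any primitives, concatenation rules and constraints in the arena, iteration (4) returns a viability domain containing the robust kernel. It uses $O(R^2\varepsilon^{-1}\delta^{-2})$ cells per mode.*

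*Proof.* Lift the problem to $\mathbb R^3$ and take $L=1$ and $\lambda=\delta/\varepsilon$. Decrease both spacings by a factor of at most two so that they divide $2\pi$. Propositions 2 and 3 remain valid, and the iteration preserves periodicity. $\blacksquare$

### B. Cells designed for one car

Proposition 1 concerns cells chosen before the dynamics. We now fix the car and vary only the constraints. A *course* is a sequence $K_0,K_1,\dots$ of closed sets of poses in the arena, equal to the arena from some time on. Every primitive is allowed at every step. Definitions 1 and 2 apply with the time $k$ in place of the mode, each primitive leading from $D_k$ to $D_{k+1}$. Corollary 1 holds for courses with the same proof.

**Proposition 5.** *Let $m\ge2$. For almost every $(\alpha_1,\dots,\alpha_m)\in(0,2\pi)^m$ and all $c_1,\dots,c_m$ with $c_1\ne c_2$, there are $R_0,\varepsilon_0>0$ with the following property. Fix $R\ge R_0$, $0<\varepsilon\le\varepsilon_0$ and $\eta>0$. For all sufficiently small $\delta$, every cell family that is complete for all courses of this car satisfies:*

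1) *$N\ge\delta^{-3m/(m+1)+\eta}$, if its cells are pairwise disjoint;*

2) *$N\ge\delta^{-2m/(m+1)+\eta}$, in general.*

For $m\ge3$ the exponent for partitions exceeds $2$, so Corollary 1 beats every partition by a polynomial factor. The proof replaces the translations of Section IV by *words*, that is, finite sequences of primitives.

**Proposition 6.** *For almost every $\alpha$ and all centers with $c_1\ne c_2$, there is $R_1\ge2$ such that the following holds for every $\eta'>0$ and all small $\gamma$. Any pose with $|b|\le2$ can be steered to within $\gamma$ of any pose with $|b|\le1$ by a nonempty word of length at most $\gamma^{-1/m-\eta'}$, along which $|b|\le R_1$.*

*Proof.* See Appendix B. $\blacksquare$

Take $R_0=R_1+1$. Take $\varepsilon_0\le1/12$ so small that the angles $\alpha_u$ differ pairwise by more than $4\varepsilon_0$ modulo $2\pi$.

For small $\delta$, all poses with $|b|\le2$ lie in the robust kernel of the constant course. Indeed, Proposition 6 with one fixed $\gamma\le1/2$ steers each of them to $|b|\le1/2$ in a bounded number of steps. Surround the $k$-th pose of each such trajectory by a ball of radius $k\delta$. The union of these balls is a robust viability domain.

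Call a word $u_1\cdots u_M$ *admissible* if $M\le\varepsilon/\delta$ and its trajectory $x_k$ from $x_0=(0,0)$ stays in $|b|\le R_1+1/2$ and ends in $|b|\le3/2$. Its course has $K_k=B(x_k,2\varepsilon)$ for $k\le M$, and equals the arena afterwards. The balls $B(x_k,k\delta)$, followed by the domain just constructed, show that $x_0$ is in the robust kernel. By the choice of $\varepsilon_0$, only $u_k$ leads from $K_{k-1}$ to $K_k$. For a complete family, the cell kernel $E$ therefore satisfies
$$x_0\in E_0,\qquad f_{u_k}(E_{k-1})\subset E_k\subset B(x_k,2\varepsilon),\qquad1\le k\le M. \tag{6}$$

Fix a small $\eta'>0$, and define $\gamma$ and $J$ by
$$\gamma^{1+1/m+\eta'}=100\,\delta,\qquad J=\lceil60\varepsilon/\gamma\rceil .$$
For small $\delta$, any $J$ words from Proposition 6 have total length at most $\varepsilon/\delta$. We call them *blocks*. We write $x^j$ for the pose after block $j$, and $E^j$ for the component of $E$ at that time. It suffices to prove
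$$N\gtrsim\gamma^{-3}\ \text{ in case 1)},\qquad N\gtrsim\frac1{\varepsilon\gamma^2\log^2(1/\gamma)}\ \text{ in case 2)}.$$

Let $H=\{|b|\le1,\ |\varphi|\le1\}$, and identify poses near $H$ with points of $\mathbb R^3$. Let $O_\varphi$ rotate the first two coordinates by $\varphi$. For a pose $x$ and an offset $\xi\in\mathbb R^3$ with third coordinate $\xi_\varphi$, put $T_x(\xi)=x+O_{-\varphi(x)}\xi$. The dynamics preserve offsets:
$$f_u(T_x(\xi))=T_{f_u(x)}(\xi). \tag{7}$$

### C. Disjoint cells

*Proof of Proposition 5, statement 1).* Suppose that $H$ contains $N+1$ targets at mutual distances at least $3\gamma$. We derive a contradiction, which gives $N\gtrsim\gamma^{-3}$.

Set $p_0=x_0$. Given $p_{j-1}$, steer it to within $\gamma$ of each target. By completeness for the constant course, every endpoint lies in a cell. So two endpoints $p_j,p'_j$ lie in the same cell. Let $w_j,w_j'$ be their words, and put
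$$g_j=O_{\varphi(p_j')}(p_j-p_j'),\qquad|g_j|\ge\gamma .$$
One of the six signed coordinate vectors $\theta$ satisfies $\theta\cdot g_j\ge|g_j|/\sqrt3$ on a set $\mathcal J$ of at least $J/6$ indices.

Starting from $x_0$, apply $w_j'$ for $j\in\mathcal J$ and $w_j$ otherwise. Write $p_j=T_{x^j}(\xi_j)$, so that $\xi_0=0$. By (7), $\xi_j=\xi_{j-1}$ for $j\notin\mathcal J$. For $j\in\mathcal J$ we have $p'_j=T_{x^j}(\xi_{j-1})$, and hence
$$\xi_j-\xi_{j-1}=O_{-(\xi_{j-1})_\varphi}\,g_j .$$
As long as $|\xi_{j-1}|\le2\varepsilon$, this increment has $\theta$-component at least $(1/\sqrt3-2\varepsilon)|g_j|\ge\gamma/4$. Since $J\gamma/24>2\varepsilon$, there is a first $j^*$ with $|\xi_{j^*}|>2\varepsilon$.

Truncate the word after block $j^*$. During each block $j\le j^*$, its trajectory is within $2\varepsilon$ of the trajectory from $p_{j-1}$, so the word is admissible. If $p_{j-1}\in E^{j-1}$, then (6) puts one of $p_j,p_j'$ in $E^j$. The cells are disjoint, so $E^j$ contains both. By induction $p_{j^*}\in E^{j^*}\subset B(x^{j^*},2\varepsilon)$. The heading part of $\xi_{j^*}$ has modulus less than $\pi$, so this contradicts $|\xi_{j^*}|>2\varepsilon$. $\blacksquare$

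### D. Arbitrary cells

Here the direction in which depth is measured turns with the car, so the chains of Section IV cannot be used directly. We follow farthest points instead, as in the classical method of sliding paraboloids.

*Proof of Proposition 5, statement 2).* We use only (6), which passes to closures, so we may assume that the cells are closed. Let $\mathcal C'$ be the cells of diameter at most $4\varepsilon$ that meet $H+B/2$. Put
$$C^+=C+3\gamma B,\qquad\Lambda=\lceil8\log_2(1/\gamma)\rceil,\qquad t=2\gamma\Lambda .$$
For $\vartheta\in\Theta$ define
$$Y(\vartheta)=\bigcup_{C\in\mathcal C'}\{y\in C^+:\operatorname{dep}_{C^+}(y,O_{-\varphi(y)}\vartheta)\le t\},$$
and let $G=\{\vartheta\in\Theta:\operatorname{vol}Y(\vartheta)>1\}$. Rotations preserve $\Theta$, so Markov's inequality and Proposition 4 give
$$\operatorname{vol}G\le\sum_{C\in\mathcal C'}\operatorname{vol}\Gamma_t(C^+)\lesssim Nt^2\varepsilon. \tag{8}$$
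It remains to show that $\operatorname{vol}G\gtrsim1$.

*Choice of the course.* Take $\gamma$-nets of $B(0,2\varepsilon)$ and of $\Theta\setminus G$, each contained in its set and of size $O(\gamma^{-3})$. Draw $z_1,\dots,z_J$ independently and uniformly from $H$. For a pair $(\xi',\vartheta')$ of net points, call $i$ a *hit* if $T_{z_i}(\xi')\in Y(\vartheta')$.

The map $z\mapsto T_z(\xi')$ preserves volume, and $\operatorname{vol}H=2\pi$. Thus hits are independent and have probability at most $1/2$. The probability that some pair has $\Lambda$ consecutive hits is $O(\gamma^{-7}2^{-\Lambda})=O(\gamma)$. Fix $z_1,\dots,z_J$ for which no pair does. Let block $i$ steer the car to within $\gamma$ of $z_i$. The resulting word is admissible.

*A period of slow growth.* By (6) and (7), the compact sets
$$W_j=\{\xi\in B(0,2\varepsilon):T_{x^j}(\xi)\in E^j\}$$
increase with $j$ and contain $0$. For $a$ in the shell $V=\{3\varepsilon\le|a|\le4\varepsilon\}$, put $F_j(a)=\max_{\xi\in W_j}|\xi-a|$. This lies in $[3\varepsilon,6\varepsilon]$, is nondecreasing in $j$, and grows by at most $2\varepsilon$ in total.

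There are at least $30\varepsilon/(\gamma\Lambda)$ disjoint groups of $\Lambda$ consecutive blocks. By averaging and Markov's inequality, there are an index $j$ and a set $V'\subset V$ of at least half the volume of $V$ on which
$$F_{j+\Lambda}-F_j\le\gamma\Lambda .$$
For $a\in V'$, choose a farthest point $\xi=\xi(a)\in W_j$ and put
$$\theta(a)=\frac{\xi-a}{6\varepsilon}\in\Theta,\qquad\vartheta(a)=O_{\xi_\varphi}\theta(a).$$

We claim that $\vartheta(a)\in G$. Otherwise there are net points $\xi',\vartheta'$ within $\gamma$ of $\xi,\vartheta(a)$. Let $j<i\le j+\Lambda$. The point $y_0=T_{x^i}(\xi)$ lies in a cell $C\subset E^i$, and $C\in\mathcal C'$. Every $\xi''\in W_i$ satisfies
$$\theta(a)\cdot(\xi''-\xi)\le|\theta(a)|\,\big(|\xi''-a|-F_j(a)\big)\le\gamma\Lambda .$$
Since $O_{-\varphi(x^i)}\theta(a)=O_{-\varphi(y_0)}\vartheta(a)$, it follows that
$$\operatorname{dep}_C\big(y_0,O_{-\varphi(y_0)}\vartheta(a)\big)\le\gamma\Lambda .$$
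The point $y=T_{z_i}(\xi')$ is within $3\gamma$ of $y_0$, so $y\in C^+$. The direction $O_{-\varphi(y)}\vartheta'$ is within $4\gamma$ of $O_{-\varphi(y_0)}\vartheta(a)$. Therefore
$$\operatorname{dep}_{C^+}(y,O_{-\varphi(y)}\vartheta')\le\gamma\Lambda+16\varepsilon\gamma+6\gamma\le t .$$
All $\Lambda$ indices $i$ are thus hits, a contradiction.

*The directions fill a positive volume.* Take $a_1,a_2\in V'$, and let subscripts denote the associated values. Adding the inequalities $|\xi_1-a_1|^2\ge|\xi_2-a_1|^2$ and $|\xi_2-a_2|^2\ge|\xi_1-a_2|^2$ gives $(\xi_1-\xi_2)\cdot(a_1-a_2)\le0$. Hence
$$|\xi_1-\xi_2|^2+|a_1-a_2|^2\le(6\varepsilon)^2|\theta_1-\theta_2|^2 .$$
It follows that
$$|\vartheta_1-\vartheta_2|\ge|\theta_1-\theta_2|-|\xi_1-\xi_2|\ge\tfrac12|\theta_1-\theta_2|,$$
and so $|a_1-a_2|\le12\varepsilon|\vartheta_1-\vartheta_2|$. Thus $V'$ is the image of a subset of $G$ under a $12\varepsilon$-Lipschitz map. Since $\operatorname{vol}V'\gtrsim\varepsilon^3$, we get $\operatorname{vol}G\gtrsim1$. Now (8) gives $N\gtrsim\varepsilon^{-1}t^{-2}$. $\blacksquare$

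## VI. Conclusion

Among partitions chosen before the problem, the square grid of [1] has the optimal order of size. Overlapping cells improve on it by a factor of order $\kappa^{-(n-1)/2}$, and no cells do better. For the racing planner at fixed clearance, this lowers the exponent from three to two. Under the assumptions of Proposition 5, knowledge of the car can reduce either exponent by at most the factor $m/(m+1)$.

The results are asymptotic. We have not optimized the constants or run experiments, and we claim no gain at the resolutions used in [1]. The lower bounds count cells, so they do not limit compressed tables or real-valued representations such as [10]. The exact exponents for a single generic car remain open, as does the case of a fixed car with only static obstacles.

## Appendix A. The measure of caps

*Proof of Proposition 4.* Let $\psi(x)=\operatorname{vol}\{\theta\in\Theta:(x,\theta)\in\Gamma_t(C)\}$. By the Cauchy–Schwarz inequality, it suffices to prove
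$$\int\psi^2\lesssim t^n,\qquad\operatorname{vol}\{\psi>0\}\lesssim\min\{\operatorname{vol}C,\ t\Delta^{n-1}\}. \tag{9}$$

The integral is the measure of the triples $(x,\theta,\theta')$ with both depths at most $t$. Substitute $\theta=\sigma+\tau$ and $\theta'=\sigma-\tau$. The Jacobian is $2^n$, and $\sigma\in B$. Fix $\sigma$, and let $P_\sigma$ be the set of pairs $(x,\tau)$ that occur.

Let $(x,\tau),(x',\tau')\in P_\sigma$. Averaging the two depth inequalities for $x'$ gives $\sigma\cdot(x-x')\le t$. The depth inequalities for $x$ give $(\sigma\pm\tau)\cdot(x'-x)\le t$. Hence $|\tau\cdot(x'-x)|\le2t$. If $\Pi$ is the closure of the projection of $P_\sigma$ to the $x$-coordinate, we conclude that
$$|\tau\cdot(x'-x'')|\le4t\qquad\text{for all }x',x''\in\Pi\text{ and all }\tau\text{ that occur}. \tag{10}$$

If $\Pi$ lies in a hyperplane, then $P_\sigma$ is a null set. Otherwise choose $x_0,\dots,x_n\in\Pi$ maximizing $\mu=|\det(x_1-x_0,\dots,x_n-x_0)|$. By Cramer's rule,
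$$\Pi\subset x_0+\sum_i[-1,1]\,(x_i-x_0),$$
a set of volume $2^n\mu$. By (10), all $\tau$ lie in a set of volume $(8t)^n/\mu$. So $\operatorname{vol}P_\sigma\le(16t)^n$, and integration over $\sigma$ proves the first part of (9).

For the second part, $\{\psi>0\}\subset C$. If $(x,\theta)\in\Gamma_t(C)$, some coordinate has $|\theta_i|\ge1/(2\sqrt n)$. One of the points $x\pm3\sqrt n\,te_i$ then lies outside $\operatorname{conv}C$. On any line parallel to $e_i$, the points of $\operatorname{conv}C$ with this property have total length at most $6\sqrt n\,t$. The projection of $\operatorname{conv}C$ along $e_i$ has measure at most $\Delta^{n-1}$. Summing over $i$ completes the proof. $\blacksquare$

## Appendix B. Steering with short words

*Proof of Proposition 6.* We may assume that $\alpha_1/2\pi$ is irrational.

### A. Heading

For almost every $\alpha$, every $\eta''>0$ and all small $\gamma$, the angles $\sum_un_u\alpha_u$ with integers $0\le n_u\le\gamma^{-1/m-\eta''}$ are $\gamma$-dense on the circle. This is classical, and we include a proof.

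The set $\{0,\dots,\ell\}^m$ contains at least a constant times $\ell^m$ primitive vectors. They are pairwise linearly independent. For uniformly random $\alpha$, their angles are therefore uniform and pairwise independent. By Chebyshev's inequality, a given point is farther than $\gamma$ from all these angles with probability $O(1/(\gamma\ell^m))$.

By Markov's inequality, except with probability of the same order, the $\gamma$-neighborhood of the angles covers more than half of the circle. In that case sums of two of the angles are $2\gamma$-dense. Now apply the Borel–Cantelli lemma with $\gamma=2^{-j}$ and $\ell=\lceil\gamma^{-1/m-\eta''/2}\rceil$, for rational $\eta''$.

### B. Position

We use a recursion in the style of Solovay and Kitaev [16]. Translate the $b$-plane so that $c_1=0$. Primitive $1$ then acts by $b\mapsto\zeta b$, where $\zeta$ is an irrational rotation. Primitive $2$ acts by $b\mapsto\zeta_2b+\tau$, with $\tau\ne0$. A word acts by $b\mapsto\chi b+v$, where $|\chi|=1$ and $\chi$ depends only on the letter counts. We call $v$ its *translation*, and the largest $|v|$ over its prefixes its *excursion*.

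Fix an integer $l\ge2$, and put $\varrho_0=l|\tau|$ and $\beta=2^{-m}$. The word $1^{n_0}\,2\,1^{n_1}\cdots2\,1^{n_l}$ has translation
$$\sum_{j=1}^l\tau\,\zeta_2^{\,l-j}\zeta^{\,n_j+\dots+n_l}.$$
By choosing $n_l,\dots,n_1$ in turn, we can approximate any prescribed arguments of the $l$ terms. Sums of $l$ numbers of modulus $|\tau|$ fill the disc of radius $\varrho_0$. The exponent $n_0$ can be used to equalize the letter counts. So there is a finite family $\mathcal F_0$ of words with equal letter counts and excursion at most $\varrho_0$, whose translations are $(\beta\varrho_0/2)$-dense in that disc.

Given $\mathcal F_j$ with common rotation $\chi_j$, choose $k_j\ge0$ with
$$\beta/2\le|1+\chi_j\zeta^{k_j}|\le\beta .$$
The $k_j$ can be bounded independently of $j$. Put $\mathcal F_{j+1}=\{w\,1^{k_j}w:w\in\mathcal F_j\}$. This operation multiplies every translation by $1+\chi_j\zeta^{k_j}$. Hence the translations of $\mathcal F_j$ lie in a disc of radius $\varrho_j$ and are $(\beta\varrho_j/2)$-dense in it, where
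$$\beta\varrho_j/2\le\varrho_{j+1}\le\beta\varrho_j .$$
The words of $\mathcal F_j$ have length $O(2^j)$. Step $j$ raises the excursion by at most $\varrho_j$, so it never exceeds $3\varrho_0$.

Concatenate one word from each of $\mathcal F_0,\dots,\mathcal F_k$. The letter counts do not depend on the choices, and the excursion is at most $5\varrho_0$. The translation is the sum of the individual translations, each multiplied by a fixed number of modulus one. Choosing the words greedily approximates any point of the disc of radius $\varrho_0$ to within $\varrho_{k+1}\le\beta^{k+1}\varrho_0$. Accuracy $\gamma/2$ therefore needs length $O(\gamma^{-1/m})$. We call these *position words*.

### C. Combining the two

First apply $1^{n_1}2^{n_2}\cdots m^{n_m}$, and then a position word. The turning angle of the position word is known in advance. Part A, with $\eta''<\eta'$, lets us choose the $n_u$ so that the final heading has error at most $\gamma/2$.

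Each run $u^{n_u}$ rotates $b$ about $c_u$. During the first part, $|b|$ is therefore bounded by a constant $R_2$ that does not depend on the $n_u$. Fix $l$ so that $\varrho_0$ exceeds $R_2$ plus the largest modulus of a target position. A position word then brings $b$ to within $\gamma/2$ of its target, while keeping $|b|\le R_2+5\varrho_0$. For small $\gamma$ the total length is at most $\gamma^{-1/m-\eta'}$. Undoing the translation of the plane gives $R_1$. $\blacksquare$
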